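# Sharp Global Optimality Thresholds for Nonconvex Video Segmentation with High-Rank Backgrounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separation of moving objects from a dynamic background by fitting a rank-$r$ factorization to a video in the entrywise $\ell_1$ norm. For backgrounds with uniformly random singular subspaces, we determine the exact asymptotic threshold at which this nonconvex method succeeds, for ranks up to half the dimension of a square data matrix. The threshold consists of three explicit inequalities: one for pixels, one for frames, and one for the whole video. The foreground is deterministic, apart from an arbitrarily small random fraction of entries that match the background. It may be arbitrary when pixels greatly outnumber frames; otherwise it suffices that most pairs of frames be nearly uncorrelated. Below the threshold, the true background is a sharp minimum and the only stationary point in a large region. It is the unique global minimum under a contrast bound of optimal order. Above the threshold, it is not even stationary. The guarantee covers videos on which principal component pursuit fails for every tuning parameter.

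## I. Introduction

Separating moving objects from their surroundings is a basic step in the analysis of video. Robust principal component analysis does so without training data, by modeling the background as a low-rank matrix and the objects as a sparse one. A still scene has rank one, while water, foliage, and changing light call for many background modes. One would like to know how many modes, and how much foreground, a method can tolerate.

The best understood method is the convex program known as principal component pursuit (PCP). It tolerates a constant fraction of foreground at nearly linear rank when the foreground entries are scattered uniformly at random [1]. Real objects, however, are contiguous and persist over time. For deterministic supports, the standard guarantees allow only a fraction $O(1/r)$ of each row and column to be foreground [2]–[4].

A cheaper alternative is to minimize the $\ell_1$ error directly over rank-$r$ factorizations. Its landscape has been analyzed in rank one [5], [6]. Anderson and Sojoudi [7] translated [5] into conditions on the video: under their normalizations, an object must cover less than $1/49$ of each frame, and cover each pixel less than $1/49$ of the time. For higher rank, the closest result is due to Gong, Lai, and Ma [8]. They prove sharp local optimality for every $\mu$-incoherent $n\times n$ background with $r\lesssim\sqrt{n/\mu}/\log n$, under independent corruptions of rate $O(1/\log n)$, and they pose the extension to larger rank as an open direction. Exact thresholds are known for $\ell_1$ recovery with Gaussian designs [9], and for convex demixing after one component is randomly rotated [10], [11]. Such a rotation erases the arrangement of the video into pixels and frames.

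In this work, we find the exact threshold of the nonconvex method for backgrounds with random singular subspaces. The rank may be linear in the dimension, and a constant fraction of the video may be covered by contiguous objects. The main step shows that the tangent space of the rank-$r$ matrices interacts with a deterministic foreground as a uniformly random subspace would, provided only that the foreground is quasirandom in the sense of [12].

Several tools are borrowed. We construct certificates with an orthogonal approximate message passing iteration [13], [14], analyzed by Bolthausen's conditioning method [15]. Graph expansions were used to prove universality of such iterations in [16], [17], and the reduction to cactus graphs comes from traffic probability [18], [19]. Our restriction to a well-behaved submatrix follows an idea from the testing of product codes [20].

Section II states the model and the main theorem. Section III reduces the problem to the tangent space. Sections IV and V establish the conditions for identifiability and for global optimality. Examples and conclusions follow in Sections VI and VII.

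## II. Problem Statement

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The sum of the Euclidean norms of the rows is $\|\cdot\|_{2,1}$. The matrix $M_I$ consists of the rows of $M$ in $I$, and $M_{IJ}$ is a submatrix. For a set $\mathcal B$ of entries, $M_{\mathcal B}$ agrees with $M$ on $\mathcal B$ and vanishes elsewhere. The symbol $\mathsf g$ denotes a standard normal variable, and "w.h.p." means with probability tending to one.

A video with $m$ pixels and $n$ frames is a matrix $X=L+S\in\mathbb R^{m\times n}$, with $N=mn$ entries. The background $L$ has rank $r\ge1$ and smallest nonzero singular value $\sigma_r$. The *foreground pattern* is $\Sigma=\operatorname{sign}(S)$. Its support is the *foreground set* $\mathcal F$, and the complement is the *background set* $\mathcal B$. We segment the video by solving

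$$
\underset{u\in\mathbb R^{m\times r},\ v\in\mathbb R^{n\times r}}{\text{minimize}}\quad \|X-uv^\top\|_1. \tag{1}
$$

This is the data-fitting objective of [7] at rank $r$, without sign constraints. A point $(u,v)$ is *stationary* if some subgradient $Y$ of $\|\cdot\|_1$ at $uv^\top-X$ satisfies $Yv=0$ and $Y^\top u=0$. Every local minimum is stationary.

**Definition 1 (Densities and dispersal).** A sequence of patterns $\Sigma\in\{-1,0,1\}^{m\times n}$ has *densities* $(\rho_{\rm pix},\rho_{\rm fr},\rho)$ if these are the respective limits of the largest fraction of nonzero entries in a row, the largest fraction in a column, and the overall fraction. It is *dispersed* if

$$
\|\Sigma\|=o(\sqrt N)\quad\text{and}\quad \big\||\Sigma|-\rho 1_m1_n^\top\big\|=o(\sqrt N).
$$

Dispersal says that most pairs of columns are nearly orthogonal in each of these two matrices. No rate is required.

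**Assumption 1.**

1. We have $m,n\to\infty$ with $\log(m+n)=o(\min\{m,n\})$. Moreover, $r/m\to\beta_m$ and $r/n\to\beta_n$, where $\beta_m+\beta_n<1$.
2. The background is $L=U\Lambda V^\top$, where $U/\sqrt m$ and $V/\sqrt n$ are independent, uniformly random matrices with $r$ orthonormal columns. The matrix $\Lambda$ is invertible and otherwise arbitrary.
3. The objects are described by a deterministic sequence of patterns $\Sigma^\circ$ that has densities. The pattern $\Sigma$ is obtained by setting each entry to zero with a fixed probability $\eta\in(0,1)$, independently of everything else. We call this *camouflage*. The nonzero magnitudes of $S$ are arbitrary.
4. Either $\beta_m\beta_n=0$, or $\Sigma^\circ$ is dispersed.

Item 4 places no restriction on the objects when $m\gg n$ or $n\gg m$. From now on, $(\rho_{\rm pix},\rho_{\rm fr},\rho)$ denotes $1-\eta$ times the densities of $\Sigma^\circ$. By Hoeffding's inequality, these are the densities of $\Sigma$ in probability. Camouflage also preserves dispersal, since a matrix with independent, bounded, centered entries has norm $O(\sqrt m+\sqrt n)$ w.h.p. We may therefore apply results about deterministic patterns after conditioning on $\Sigma$.

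Positive constants $c,C$, and those implicit in $\lesssim$, depend only on $\beta_m,\beta_n,\eta$, and the densities.

The relative dimension of the rank-$r$ matrices tends to $\alpha=\beta_m+\beta_n-\beta_m\beta_n$. Define the continuous, decreasing function

$$
\psi(\rho)=1-\inf_{\tau\ge0}\Big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E(|\mathsf g|-\tau)_+^2\Big\}, \tag{2}
$$

which describes the Donoho–Tanner curve [9], [11]. Our conditions are:

$$\text{Pixel condition:}\qquad \beta_n<\psi(\rho_{\rm pix}). \tag{3}$$

$$\text{Frame condition:}\qquad \beta_m<\psi(\rho_{\rm fr}). \tag{4}$$

$$\text{Volume condition:}\qquad \alpha<\psi(\rho). \tag{5}$$

We ask: *Exactly which videos does (1) segment correctly?*

**Theorem 1 (Sharp threshold).** *Under Assumption 1, the following statements hold w.h.p., simultaneously for all $\Lambda$ and all magnitudes of $S$.*

**(a)** *Suppose that (3)–(5) hold. Then there is a constant $c>0$ with these properties.*

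1. *Let $\mathcal R$ be the set of matrices $Z$ of rank at most $r$ with $\min\{\|Z-L\|,\ \|Z-L\|_1/\sqrt N\}\le4c\sigma_r$. Every $Z\in\mathcal R$ satisfies*
$$
\|X-Z\|_1\ge\|X-L\|_1+c\|Z-L\|_1. \tag{6}
$$
*Every stationary point with $uv^\top\in\mathcal R$ has $uv^\top=L$.*
2. *If $\|S\|_1\le c\sigma_r\sqrt N$, then (6) holds for every $Z$ of rank at most $r$. The global minima of (1) are then exactly the factorizations of $L$.*
3. *If $\|S\|_F\le c\sigma_r$, then every stationary point whose objective value is at most that of the rank-$r$ truncated SVD of $X$ has $uv^\top=L$.*

**(b)** *If any one of (3)–(5) is strictly reversed, then no factorization of $L$ is stationary for (1).*

The contrast bound in (a2) compares the mean absolute entry of $S$ with the root-mean-square amplitude of the weakest background mode. Example 3 shows that its order cannot be improved. Under (a3), any descent method that starts from ordinary PCA and converges to a stationary point returns the exact segmentation.

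## III. Tangent Space Reduction

The tangent space at $L$, and the directional derivative of $Z\mapsto\|X-Z\|_1$ there, are

$$
T=\{AV^\top+UB^\top\},\qquad D(H)=\|H_{\mathcal B}\|_1-\langle\Sigma,H\rangle.
$$

In this section, we show that the rank-$r$ matrices near $L$ are close to $T$ in the $\ell_1$ norm, with constants independent of the dimensions. The foreground plays no role here.

Fix $\gamma>0$ with $\beta_m+\beta_n+2\gamma<1$. For a set $K$ of $k$ rows, $\|U_K\|/\sqrt m$ is distributed as the norm of the first $r$ rows of a uniformly random $m\times k$ orthonormal frame. Gaussian singular value bounds [21] show that this is at most $(\sqrt r+\sqrt k+t)/(\sqrt m-\sqrt k-t)$ with probability at least $1-2e^{-t^2/2}$. Take $t$ to be a small multiple of $\sqrt m$ and apply a union bound. For some $\delta>0$, w.h.p.,

$$
\|U_Kx\|^2\le(\beta_m+\gamma)m\|x\|^2\quad\text{for all }x\text{ and all }|K|\le2\delta m. \tag{7}
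$$

We work on this event and its analogue for $V$. If $|I^c|\le\delta m$, then all singular values of $U_I$ are of order $\sqrt m$, and

$$
\|U_Ix\|_1\gtrsim m\|x\|. \tag{8}
$$

To see (8), delete the $\lfloor\delta m\rfloor$ largest entries of $U_Ix$. The remainder has squared norm at least $(1-\beta_m-\gamma)m\|x\|^2$ and at most $\|U_Ix\|_1^2/(\delta m)$.

**Definition 2 (Core).** For $H\ne0$, let $M=\|H\|_1/N$. The *core* of $H$ is $I\times J$, where $I$ consists of the rows of $\ell_1$ norm at most $Mn/\delta$, and $J$ of the columns of $\ell_1$ norm at most $Mm/\delta$. We write $T'=\{A_IV_J^\top+U_IB_J^\top\}$.

Markov's inequality gives $|I^c|\le\delta m$ and $|J^c|\le\delta n$.

**Proposition 1 (Core bound).** *Every $H\neq0$ satisfies $\|H_{IJ}\|_F\lesssim M\sqrt N+\|P_{T'^\perp}H_{IJ}\|_F$.*

*Proof.* Write $H_{IJ}=H^s+H^b$, where $H^s$ contains the entries of modulus greater than $M/\delta^2$. Then $\|H^b\|_F\lesssim M\sqrt N$, and $H^s$ has at most $\delta m$ nonzero entries per column and $\delta n$ per row.

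For $K\subseteq I$ with $|K|\le\delta m$, applying (7) to $K\cup I^c$ gives $\|U_Kx\|^2\le(\beta_m+\gamma)\|U_Ix\|^2$. Hence projection onto the range of $U_I$ retains at most a fraction $\beta_m+\gamma$ of the squared norm of each column of $H^s$. The same argument applies to rows, so

$$
\|P_{T'}H^s\|_F^2\le(\beta_m+\beta_n+2\gamma)\|H^s\|_F^2.
$$

Thus $\|H^s\|_F\lesssim\|P_{T'^\perp}H^s\|_F\le\|P_{T'^\perp}H_{IJ}\|_F+\|H^b\|_F$. ∎

**Proposition 2 (Small factors).** *Every $H\in T$ can be written as $AV^\top+UB^\top$ with $n\|A\|_{2,1}+m\|B\|_{2,1}\lesssim\|H\|_1$.*

*Proof.* Replacing $(A,B)$ by $(A+UR,B-VR^\top)$ for a suitable $R$, assume that $U_I^\top A_I=0$. The two terms of $H_{IJ}$ are then orthogonal. Proposition 1 gives $\|A_I\|_F\lesssim M\sqrt m$ and $\|B_J\|_F\lesssim M\sqrt n$. By (8) for $V$,

$$
n\|A\|_{2,1}\lesssim\|AV_J^\top\|_1\le\|H\|_1+\sqrt N\,\|UB_J^\top\|_F\lesssim MN.
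$$

The bound on $B$ is symmetric. ∎

**Proposition 3 (Curvature).** *Let $Z$ have rank at most $r$, put $H=Z-L$, and let $\theta=\min\{\|H\|,\|H\|_1/\sqrt N\}/\sigma_r$. If $\theta$ is below a sufficiently small constant, then $Z$ has rank $r$. Moreover, $H$ is within $\ell_1$ distance $C\theta\|H\|_1$ of both $T$ and the tangent space $T_Z$ at $Z$.*

*Proof.* Assume $H\neq0$, and let $\lambda=\sigma_r/\sqrt N$ be the smallest singular value of $\Lambda$. Either $\|H\|=\theta\sigma_r$ or $M=\theta\lambda$.

*1) Factorization of $Z$.* In both cases $\|H_{IJ}y\|_1\lesssim\theta\sigma_r\sqrt m\|y\|$ for all $y$. In the second case this follows from the column bound that defines $J$. If $Z_{IJ}y=0$, then (8) gives

$$
m\lambda\|V_J^\top y\|\lesssim\|L_{IJ}y\|_1=\|H_{IJ}y\|_1,
$$

so $\|V_J^\top y\|\lesssim\theta\sqrt n\|y\|$. Hence $Z_{IJ}$ has rank $r$, and its row space makes principal angles $O(\theta)$ with the range of $V_J$. The same holds for its column space and $U_I$. Since $Z$ also has rank $r$, we can write $Z=(U+A)\Lambda'(V+B)^\top$ with

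$$
U_I^\top A_I=0,\quad V_J^\top B_J=0,\quad \|A_I\|\lesssim\theta\sqrt m,\quad\|B_J\|\lesssim\theta\sqrt n.
$$

*2) Estimates on the core.* The four terms of

$$
H=U(\Lambda'-\Lambda)V^\top+U\Lambda'B^\top+A\Lambda'V^\top+A\Lambda'B^\top \tag{9}
$$

are mutually orthogonal on $I\times J$. The last restricts to $P_{T'^\perp}H_{IJ}$, and its Frobenius norm there is $O(\theta)$ times that of the third. Proposition 1 therefore gives $\|H_{IJ}\|_F\lesssim M\sqrt N$. Consequently,

$$
\|\Lambda'-\Lambda\|_F\lesssim M,\quad\|A_I\Lambda'\|_F\lesssim M\sqrt m,\quad\|B_J\Lambda'^\top\|_F\lesssim M\sqrt n.
$$

Also $\Lambda'-\Lambda=U_I^+H_{IJ}(V_J^+)^\top$, where $+$ denotes the pseudoinverse. Thus $\|\Lambda'-\Lambda\|\lesssim\theta\lambda$ in both cases, which gives $\|\Lambda'^{-1}\|\le2/\lambda$ and $\|\Lambda'^{-1}\Lambda\|\le2$.

*3) Estimates off the core.* Restricting (9) to the columns in $J$ gives $\|A\Lambda'(V_J+B_J)^\top\|_1\lesssim MN$. For small $\theta$, the analogue of (8) remains valid for $V_J+B_J$. Hence

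$$
\|A\Lambda'\|_{2,1}+\|A\Lambda\|_{2,1}\lesssim Mm,
$$

and symmetrically $\|B\Lambda'^\top\|_{2,1}\lesssim Mn$.

We claim that $\|Bx\|_1\lesssim\theta n\|x\|$ for all $x$. If $M=\theta\lambda$, this follows from $\|B\|_{2,1}\lesssim Mn/\lambda$. If $\|H\|=\theta\sigma_r$, the identity $\Lambda'B^\top=U_I^+H_I-(\Lambda'-\Lambda)V^\top$ gives $\|B\|\lesssim\theta\sqrt n$, which suffices. Therefore

$$
\|A\Lambda'B^\top\|_1+\|A\Lambda B^\top\|_1\lesssim\theta MN.
$$

Finally, $H-A\Lambda'B^\top\in T$ and $H+A\Lambda B^\top\in T_Z$. ∎

It remains to decide whether $D$ is positive on $T$.

## IV. Conditions for Identifiability

Both a descent direction and a certificate of optimality are vectors in a subspace whose entries relate to $\Sigma$ in a prescribed way. We first give one construction that produces both, and then derive the necessary and the sufficient conditions.

### A. Vectors with Prescribed Entries

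For a multigraph $G$, with loops allowed, and a symmetric $d\times d$ matrix $\Pi$, define

$$
W_G(\Pi)=\sum_{\iota:V(G)\to[d]}\ \prod_{xy\in E(G)}\Pi_{\iota(x)\iota(y)}.
$$

Let $W_G^\circ$ be the same sum over injective $\iota$. Then $W_G=\sum_\pi W^\circ_{G/\pi}$, where $\pi$ ranges over vertex partitions and the quotient keeps all edges. In this subsection, implicit constants may depend on the fixed graphs involved.

**Proposition 4 (Graph sums).** *Let $\Pi$ be a uniformly random orthogonal projection of rank $R$, with $R/d\to a>0$, and let $G$ have $k$ components. Then $\mathbb EW_G^\circ(\Pi)=O(d^k)$. If all degrees of $G$ are even, then $d^{-k}\mathbb EW_G(\Pi)\to a^{\ell(G)}$ for an integer $\ell(G)$ depending only on $G$.*

*Proof.* Suppose that $G$ has $e$ edges and $q$ vertices. For two pairings $p,p'$ of the $2e$ half-edges, let $\#(p,p')$ be the number of cycles in their union. Recall that $e-\#$ is a metric on pairings. Let $p_0$ pair the two halves of each edge. The orthogonal Weingarten formula [22] states that

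$$
\mathbb E\prod_{xy}\Pi_{\iota(x)\iota(y)}=\sum_{p,p'}\operatorname{Wg}(p,p')R^{\#(p',p_0)},\qquad \operatorname{Wg}(p,p')=O\big(d^{\#(p,p')-2e}\big).
$$

Here $p'$ is arbitrary, and $p$ pairs only half-edges with equal labels. By the triangle inequality, each term is $O(d^{\#(p,p_0)-e})$.

For injective $\iota$, the pairing $p$ partitions the edges of $G$ into $\#(p,p_0)$ closed trails. These are linearly independent in the cycle space over $\mathbb F_2$, which has dimension $e-q+k$. Summing over the $O(d^q)$ labelings proves the first claim.

Suppose that two distinct vertices are joined by three edge-disjoint trails $E_1,E_2,E_3$. Then the closed trails cannot span the cycle space. Otherwise $E_1\cup E_2$ and $E_1\cup E_3$ would be unions of them, and so would their intersection $E_1$, which has vertices of odd degree. In this case, therefore, $\mathbb EW_G^\circ=O(d^{k-1})$.

The same bound applies to every quotient of $G$ that keeps those two vertices distinct. Thus merging them changes $\mathbb EW_G$ by $O(d^{k-1})$. If $G$ has even degrees, repeated merging leads to a graph with $k$ components in which every edge lies in exactly one cycle, that is, a union of cacti. Let $\ell(G)$ be its number of cycles. Now sum out pendant cycles one at a time. Since $\Pi^2=\Pi$ and $\max_i|\Pi_{ii}-a|\to0$ in probability, each cycle contributes a factor $a+o(1)$, uniformly in its attachment label. All intermediate vertex weights are bounded by one, so bounded convergence finishes the proof. ∎

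The limit $a^{\ell(G)}$ is multiplicative in $a$. This matters because the projection onto $T^\perp$ is the tensor product $P\otimes Q$, where $P=I_m-UU^\top/m$ and $Q=I_n-VV^\top/n$.

Call a vector an *odd expression* in $(\Pi,s)$ if it is built from the vector $s$ by linear combinations, multiplication by $\Pi$, and entrywise products of three expressions. An *observable* is the average over coordinates of an even polynomial in odd expressions.

**Proposition 5 (Transfer).** *Each moment of each observable converges to the same finite limit in the following two models.*

1. *$\Pi=P\otimes Q$, and $s$ is a deterministic dispersed pattern of overall density $\rho$.*
2. *$\Pi$ is a uniformly random projection of the same rank in $\mathbb R^N$. Independently, $s$ has i.i.d. entries equal to $1,-1,0$ with probabilities $\rho/2,\rho/2,1-\rho$.*

*Proof.* Expanding the products, the $k$th power of an observable is a fixed linear combination of terms

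$$
N^{-k}\sum_{\iota:V(G)\to[N]}\ \prod_{xy\in E(G)}\Pi_{\iota(x)\iota(y)}\prod_{x}s_{\iota(x)}^{k_x}, \tag{10}
$$

where $G$ is a forest of $k$ trees and $k_x+\deg x$ is even for every vertex $x$.

*1) Replacing the pattern.* In the first model, $\iota$ consists of a row labeling and a column labeling. Group these by the partitions $\pi,\pi'$ that they induce. Since $P$ and $Q$ are independent and permutation invariant in law, the expectation of (10) equals

$$
\sum_{\pi,\pi'}\frac{\mathbb EW^\circ_{G/\pi}(P)}{m^k}\cdot\frac{\mathbb EW^\circ_{G/\pi'}(Q)}{n^k}\cdot t_{\pi,\pi'}(s).
$$

The first two factors are bounded by Proposition 4. The third is an average, over injective row and column labels, of a product of factors $s_{ij}$ or $|s_{ij}|$ at distinct positions.

Dropping injectivity changes this average by $o(1)$. Choose one factor and fix all labels except its own $i$ and $j$. The other factors then form a bounded function of $i$ times a bounded function of $j$. By dispersal, replacing $s_{ij}$ by $0$, or $|s_{ij}|$ by $\rho$, costs $o(1)$. Doing so for every factor gives the expectation of $t_{\pi,\pi'}$ for i.i.d. entries. We may therefore take $s$ to be i.i.d. in the first model as well.

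*2) Replacing the projection.* Average (10) over the i.i.d. vector $s$, and group the labelings $\iota$ by their partitions. A partition contributes only if $\sum k_x$ is even on each block, that is, only if the quotient has even degrees. By Möbius inversion, the result is a fixed linear combination of terms $N^{-k}W_{G'}(\Pi)$, where $G'$ has even degrees and at most $k$ components. Moreover,

$$
\mathbb EW_{G'}(P\otimes Q)=\mathbb EW_{G'}(P)\ \mathbb EW_{G'}(Q).
$$

By Proposition 4, terms with fewer than $k$ components vanish in the limit in both models. The others tend to $(1-\beta_m)^{\ell(G')}(1-\beta_n)^{\ell(G')}=(1-\alpha)^{\ell(G')}$ in both. ∎

Let $\mathsf s$ be independent of $\mathsf g$, with the three-point law above. For a function $g(z,s)$, we write $g'=\partial_zg$ and take expectations at $(\mathsf g,\mathsf s)$.

**Proposition 6 (Prescribed entries).** *Let $0<\rho<1$. Let $\mathcal E\subseteq\mathbb R^d$ be a random subspace with $\dim\mathcal E/d\to a\in(0,1)$, and let $s\in\{-1,0,1\}^d$. Assume one of the following:*

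1. *$\mathcal E$ is uniformly random, and each nonzero sign has limiting frequency $\rho/2$ in $s$.*
2. *$\mathcal E$ is $T$ or $T^\perp$, and $s$ is dispersed with overall density $\rho$.*

*Let $g$ be Lipschitz in $z$, with $g(-z,-s)=-g(z,s)$ and $g(\cdot,0)$ not affine. Suppose that*

$$
(\mathbb Eg')^2=(1-a)\,\mathbb Eg^2,\qquad\mathbb E(g')^2<\mathbb Eg^2. \tag{11}
$$

*Then, for every $\varepsilon>0$, there are random vectors $y\in\mathcal E$ and $z\in\mathbb R^d$ with $\|y-g(z,s)\|\le\varepsilon\sqrt d$ w.h.p. Moreover, for every jointly even, continuous $\chi$ of polynomial growth, the average of $\chi(z_i,s_i)$ tends to $\mathbb E\chi$ in probability.*

*Proof.* Rescale so that $\mathbb Eg'=1$. By Gaussian integration by parts, $\phi=g-z$ satisfies

$$
\mathbb E\phi'=0,\qquad\mathbb E(\phi')^2<\mathbb E\phi^2=\frac a{1-a}.
$$

Truncate its Hermite expansion in $z$ and rescale. This replaces $\phi$ by an odd polynomial in $(z,s)$ that has the same properties, is arbitrarily close in $L^2$, and is not constant in $z$ at $s=0$. With $\Pi$ the projection onto $\mathcal E$, iterate

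$$
x^0=\sqrt{\tfrac{a}{(1-a)\rho}}\,s,\qquad z^{t+1}=\tfrac1a\Pi x^t-x^t,\qquad x^{t+1}=\phi(z^{t+1},s).
$$

*1) Limiting law in case 1.* We claim that the empirical moments of $(s,z^1,\dots,z^t)$ converge in probability to those of $(\mathsf s,\mathsf z^1,\dots,\mathsf z^t)$. Here the $\mathsf z^k$ are centered, jointly Gaussian, and independent of $\mathsf s$, with nonsingular covariance

$$
\mathbb E\,\mathsf z^{k+1}\mathsf z^{l+1}=\frac{1-a}a\,\mathbb E\,\mathsf x^k\mathsf x^l, \tag{12}
$$

and $\mathsf x^k$ is the corresponding limit of $x^k$. In particular, each $\mathsf z^k$ has variance one.

We use induction on $t$, starting from $t=0$. The span $\mathcal K$ of $x^k,z^{k+1}$ for $k<t$ is invariant under $\Pi$. Conditionally on these vectors, $\Pi$ is a uniformly random projection on $\mathcal K^\perp$.

Since $\mathbb E\phi'=0$, every $\mathsf x^k$ is orthogonal to every $\mathsf z^l$. Write $\mathsf x^t=\sum_{k<t}\gamma_k\mathsf x^k+\mathsf w$, with $\mathsf w$ orthogonal to the earlier $\mathsf x^k$. Then $\mathsf w\ne0$. For $t=0$ this holds because $\rho>0$, and for $t\ge1$ because $\mathsf z^t$ has a component independent of all earlier variables. The limiting Gram matrix of the vectors spanning $\mathcal K$ is nonsingular, so

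$$
x^t=\sum_{k<t}\gamma_kx^k+w+\text{error},\qquad w\perp\mathcal K,\quad\|w\|^2/d\to\mathbb E\mathsf w^2.
$$

Here and below, "error" denotes a linear combination of the vectors already introduced, with coefficients tending to zero in probability.

Conditionally, $\Pi w=bw+\sqrt{b(1-b)}\,\|w\|\,\omega$, where $b\to a$ in probability and $\omega$ is a uniform unit vector orthogonal to $\mathcal K$ and $w$. Up to error, $\sqrt d\,\omega$ is a fresh standard Gaussian vector $\zeta$. Also, $\Pi$ maps each pair $x^k,z^{k+1}$ to fixed linear combinations of that pair. Therefore

$$
z^{t+1}=\sum_{k<t}\gamma_kz^{k+1}+\Big(\tfrac{1-a}a\,\mathbb E\mathsf w^2\Big)^{1/2}\zeta+\text{error},
$$

which completes the induction.

*2) Limiting law in case 2.* The iterates are odd expressions in $(P\otimes Q,s)$. In the second model of Proposition 5, their even empirical moments converge in probability by step 1, and have bounded moments of every order. Their means and variances therefore converge, and Proposition 5 transfers these limits to the first model. Thus the even empirical moments converge in probability in case 2 as well. The limiting law is symmetric and determined by its moments, so averages of even continuous functions of polynomial growth also converge.

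*3) Convergence of the iteration.* Let $q_t=\mathbb E\,\mathsf z^t\mathsf z^{t+1}$. By (12) and the Hermite expansion, $q_{t+1}=\Phi(q_t)$ for a polynomial $\Phi$ with nonnegative coefficients. It satisfies $\Phi(1)=1$ and $\Phi'(1)=\mathbb E(\phi')^2/\mathbb E\phi^2<1$. Hence $\Phi$ is a contraction on $[-1,1]$, and $q_t\to1$.

For a large fixed $t$, take $z=z^t$ and $y=x^t+z^{t+1}=\Pi x^t/a\in\mathcal E$. Then $y-g(z,s)$ is the polynomial approximation error plus $z^{t+1}-z^t$. Both can be made arbitrarily small in mean square. ∎

To apply this result, let $\tau>0$ attain the infimum in (2), for $0<\rho<1$. Differentiation and Gaussian integration by parts give

$$
(1-\rho)\,\mathbb E(|\mathsf g|-\tau)_+=\rho\tau,\qquad\psi(\rho)=(1-\rho)\,\mathbb P(|\mathsf g|\le\tau). \tag{13}
$$

### B. Necessary Conditions for Identifiability

**Proposition 7 (Descent direction).** *In either setting of Proposition 6, suppose that $a>\psi(\rho)$. Then w.h.p. some $y\in\mathcal E$ satisfies $\sum_{i:s_i=0}|y_i|<\langle s,y\rangle$.*

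*Proof.* Write $\psi=\psi(\rho)$. Let $g(z,0)=\operatorname{sign}(z)(|z|-\tau)_+$ and $g(z,\pm1)=z\pm\nu$. By (2) and (13),

$$
\mathbb Eg'=\mathbb E(g')^2=1-\psi,\qquad\mathbb Eg^2=1-\psi+\rho(\nu^2-\tau^2).
$$

Since $a>\psi$, some $\nu>\tau$ satisfies (11). Moreover, $\mathbb E[|g|1_{\{\mathsf s=0\}}-\mathsf sg]=\rho(\tau-\nu)<0$. Apply Proposition 6 with $\varepsilon<\rho(\nu-\tau)$. ∎

*Proof of Theorem 1(b).* If a factorization of $L$ is stationary with subgradient $Y$, then $D(H)\ge\langle Y,H\rangle=0$ for all $H\in T$. It suffices to find $H\in T$ with $D(H)<0$.

Suppose that (3) is strictly reversed, and choose a row $i$ with the most foreground. The law of the range of $V$ is invariant under coordinate sign changes, so we may assume that the signs in this row are balanced. Proposition 7 supplies a vector $y$ in the range of $V$, and we take $H=e_iy^\top$. Condition (4) is symmetric.

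Suppose that (5) is strictly reversed. If $\beta_m\beta_n=0$, then (3) or (4) is also strictly reversed, because $\rho\le\min\{\rho_{\rm pix},\rho_{\rm fr}\}$. Otherwise $\Sigma$ is dispersed, and Proposition 7 applies with $\mathcal E=T$. ∎

### C. Sufficient Conditions for Identifiability

We first treat perturbations of a single pixel or frame.

**Proposition 8 (Pixels and frames).** *If (3) and (4) hold, then w.h.p. $D(H)\ge c\|H\|_1$ for every $H$ of the form $AV^\top$ and every $H$ of the form $UB^\top$.*

*Proof.* Fix a row $s$ of $\Sigma$. Let $\mathcal Y$ be the set of $y\in[-1,1]^n$ that equal $-s$ on the support of $s$. This row contributes $D_s(h)=\max_{y\in\mathcal Y}\langle y,h\rangle$ to $D$. For a standard Gaussian vector $\zeta$, any $\tau\ge0$, and any unit vector $h$ with $D_s(h)\le c\|h\|_1$, we have

$$
\langle\zeta,h\rangle\le\operatorname{dist}(\zeta,\tau\mathcal Y)+\tau c\sqrt n.
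$$

The expected squared distance is $n$ times the expression in braces in (2), evaluated at the density of $s$. By (3), we may choose $\tau$ and then $c$ so that the set of these unit vectors has Gaussian width at most $(1-c')\sqrt{n-r}$, for some $c'>0$.

Gordon's escape theorem [23] states that a uniformly random subspace of codimension $k$ misses a closed subset of the sphere of width at most $(1-c')\sqrt k$, except with probability $e^{-\Omega(k)}$. Apply it to the range of $V$, and take a union bound over the $m=e^{o(n)}$ rows. Columns are handled in the same way. ∎

**Proposition 9 (Approximate certificate).** *Let $\Sigma$ be a deterministic sequence of patterns whose densities satisfy (3)–(5). Suppose that it is dispersed or that $\beta_m\beta_n=0$. Then there are a constant $\kappa>0$ and random matrices $Y$ such that*

$$
Y=\Sigma\ \text{ on }\mathcal F,\qquad|Y_{ij}|\le1-\kappa\ \text{ on }\mathcal B,\qquad\mathbb E\|P_TY\|_F=o(\sqrt N).
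$$

*Proof.* Any such $Y$ has $\|Y\|_F\le\sqrt N$. It therefore suffices to achieve $\|P_TY\|_F\le\varepsilon\sqrt N$ w.h.p. for each $\varepsilon>0$.

Suppose that $\beta_m=0$; the case $\beta_n=0$ is symmetric. By Proposition 8, each row $s$ satisfies $\langle s,h\rangle\le(1-c)\sum_{j:s_j=0}|h_j|$ on the range of $V$. Linear programming duality gives $Y$ with the required entries and $YV=0$. It can be chosen independently of $U$, so $\mathbb E\|P_TY\|_F^2\le(r/m)N+o(N)=o(N)$.

Now suppose that $\Sigma$ is dispersed and $\alpha>0$. If $\rho=0$, take $Y=\Sigma$. Otherwise let $g(z,0)=\max\{-\tau,\min\{z,\tau\}\}$ and $g(z,\pm1)=\pm\nu$. With $\psi=\psi(\rho)$, (13) gives

$$
\mathbb Eg'=\mathbb E(g')^2=\psi,\qquad\mathbb Eg^2=\psi+\rho(\nu^2-\tau^2).
$$

Since $\alpha<\psi$, some $\nu>\tau$ satisfies (11) with $a=1-\alpha$. Apply Proposition 6 to $T^\perp$, and set $Y=g(z,\Sigma)/\nu$ and $\kappa=1-\tau/\nu$. ∎

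## V. Conditions for Global Optimality

Throughout this section, Assumption 1 and (3)–(5) hold. The certificate of Proposition 9 leaves two gaps. It controls a perturbation only on the background set, and it is only approximate. We close the first gap with a quantitative counterpart of the connectivity condition in [7]. This is the only step that needs camouflage.

**Proposition 10 (Connectivity).** *W.h.p., uniformly over $H\in T$,*

$$
\|H\|_1\le C\|H_{\mathcal B}\|_1+o(\sqrt N)\|H\|_F.
$$

*Proof.* Perform the camouflage in two independent rounds. Let the second have a rate $\eta'\in(0,\eta)$ so small that (3)–(5) already hold after the first. Let $\mathcal F'$ and $\mathcal B'$ be the foreground and background sets after the first round. For $e\in\mathcal F'$, let $\xi_e$ indicate removal in the second round.

Place independent uniform signs $\epsilon_e$ on $\mathcal F'$. The resulting pattern satisfies the hypotheses of Proposition 9 in probability. If $Y^\epsilon$ is its certificate, then every $H\in T$ satisfies

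$$
\sum_{e\in\mathcal F'}\epsilon_eH_e-\|H_{\mathcal B'}\|_1\le\langle Y^\epsilon,H\rangle\le\|P_TY^\epsilon\|_F\|H\|_F.
$$

We use the contraction inequality in the following form [24]: if each $\varphi_e$ is 1-Lipschitz and $b$ is any function, then

$$
\mathbb E\sup_H\Big[b(H)+\sum_e\epsilon_e\varphi_e(H_e)\Big]\le\mathbb E\sup_H\Big[b(H)+\sum_e\epsilon_eH_e\Big].
$$

Take suprema over $H\in T$ with $\|H\|_F\le1$. Symmetrization followed by contraction gives

$$
\begin{aligned}
\mathbb E\sup_H\Big[\sum_{e\in\mathcal F'}(\eta'-\xi_e)|H_e|-2\|H_{\mathcal B'}\|_1\Big]
&\le2\,\mathbb E\sup_H\Big[\sum_{e\in\mathcal F'}\epsilon_e\xi_e|H_e|-\|H_{\mathcal B'}\|_1\Big]\\
&\le2\,\mathbb E\|P_TY^\epsilon\|_F=o(\sqrt N).
\end{aligned}
$$

The first supremum is nonnegative, so Markov's inequality applies. W.h.p., it follows that $\eta'\|H_{\mathcal F'}\|_1\le2\|H_{\mathcal B}\|_1+o(\sqrt N)\|H\|_F$ on $T$. Since $\mathcal B'\subseteq\mathcal B$, this proves the claim. ∎

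The remaining error term matters only when a perturbation concentrates on a few pixels or frames. Those are the perturbations that Proposition 8 controls.

**Theorem 2 (Tangent sharpness).** *W.h.p., $D(H)\ge c\|H\|_1$ for every $H\in T$.*

*Proof.* With $Y$ from Proposition 9, we have $D(H)\ge\kappa\|H_{\mathcal B}\|_1-\langle Y,H\rangle$. Proposition 10 then gives, w.h.p.,

$$
D(H)\ge c_1\|H\|_1-\varepsilon_N\sqrt N\|H\|_F\quad\text{for all }H\in T, \tag{14}
$$

where $\varepsilon_N\to0$. Decrease $c_1>0$ so that it is also valid in Proposition 8.

Write a nonzero $H\in T$ as in Proposition 2, and scale it so that $n\|A\|_{2,1}+m\|B\|_{2,1}=N$. Then $N\lesssim\|H\|_1$. Call a pixel or frame *heavy* if its row of $A$ or $B$ has norm greater than $t$. There are at most $m/t$ heavy pixels and $n/t$ heavy frames. Decompose $H=H_0+H_1+H_2$, where $H_1$ consists of the heavy rows of $AV^\top$ and $H_2$ of the heavy columns of $UB^\top$. Then $H_0\in T$ and $\|H_0\|_F\le2t\sqrt N$.

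The function $D$ is a sum of 1-Lipschitz functions of single entries, each vanishing at zero. Consider the contribution of an entry $e$ to $D(H_0)+D(H_1)+D(H_2)-D(H)$. It is at most $2|(UB^\top)_e|$ in a heavy row, at most $2|(AV^\top)_e|$ in a heavy column, and zero elsewhere. By Cauchy–Schwarz, the total is at most

$$
\frac{2}{\sqrt t}\big(m\|B\|_{2,1}+n\|A\|_{2,1}\big)=\frac{2N}{\sqrt t}.
$$

Applying (14) to $H_0$, and Proposition 8 to $H_1$ and $H_2$, yields

$$
D(H)\ge c_1\|H\|_1-\big(2t\varepsilon_N+2/\sqrt t\big)N.
$$

Choose a large constant $t$ and use $N\lesssim\|H\|_1$. ∎

*Proof of Theorem 1(a).* Let $c_2$ be the constant in Theorem 2, and let $H$ and $\theta$ be as in Proposition 3. The function $D$ is 1-Lipschitz in the $\ell_1$ norm. For sufficiently small $\theta$, convexity and Proposition 3 give

$$
\|X-Z\|_1-\|S\|_1\ge D(H)\ge(c_2-C\theta)\|H\|_1\ge\tfrac{c_2}2\|H\|_1.
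$$

If $Z=uv^\top$ is stationary with subgradient $Y$, then $Y\perp T_Z$ and all entries of $Y$ lie in $[-1,1]$. Hence

$$
\|X-Z\|_1-\|S\|_1\le\langle Y,H\rangle\le C\theta\|H\|_1.
$$

For small $\theta$, these inequalities force $H=0$. This proves (a1) for a sufficiently small $c\le1/2$.

Under the hypothesis of (a2), a matrix $Z\notin\mathcal R$ of rank at most $r$ has $\|H\|_1>4\|S\|_1$. Thus $\|X-Z\|_1-\|S\|_1\ge\|H\|_1-2\|S\|_1\ge\|H\|_1/2$, which proves (a2).

Finally, the truncated SVD $Z_0$ satisfies $\|X-Z_0\|_1\le\sqrt N\|X-Z_0\|_F\le\sqrt N\|S\|_F$. Any $Z$ with no larger objective value has $\|Z-L\|_1\le2\sqrt N\|S\|_F$. Under the hypothesis of (a3), it lies in $\mathcal R$, and (a1) applies. ∎

**Remark 1 (Fully deterministic foregrounds).** Every pattern satisfies $D(H)\ge\|H\|_1-2\sqrt{|\mathcal F|}\,\|H\|_F$, and the proof of Theorem 2 only needs $\varepsilon_N$ to be below a small constant. Theorem 1(a) therefore holds without camouflage or dispersal whenever (3) and (4) hold and $\rho$ is below a positive constant depending on $\beta_m,\beta_n,\rho_{\rm pix},\rho_{\rm fr}$.

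**Remark 2 (Sensor noise).** Under (a2), suppose that an arbitrary matrix $E$ is added to $X$. By (6), every global minimum of the perturbed problem satisfies $\|uv^\top-L\|_1\le2\|E\|_1/c$.

## VI. Examples

**Example 1 (Values of the threshold).** Suppose that $\rho_{\rm pix}=\rho_{\rm fr}=\rho$. Evaluating (13) gives the following approximate critical values of $r/n$.

| Foreground density $\rho$ | $m\gg n$, any objects | $m=n$, dispersed objects |
|---|---|---|
| 0.1 | 0.67 | 0.43 |
| 0.2 | 0.49 | 0.29 |
| 0.5 | 0.17 | 0.088 |
| 0.9 | 0.0064 | 0.0032 |

For a dispersed scene with large objects, tile the video by blocks of $p=o(m)$ pixels and $q=o(n)$ frames. Give the blocks i.i.d. symmetric labels in $\{-1,0,1\}$. Both norms in Definition 1 are then $O(\sqrt{mq}+\sqrt{np})=o(\sqrt N)$ w.h.p. The usual model of independent corruptions with random signs is the case $p=q=1$.

**Example 2 (Failure of PCP).** Suppose that $\Sigma$ equals $1$ on at least three quarters of some block of $p$ pixels and $q$ frames. If $L$ minimizes $\|Z\|_*+\lambda\|X-Z\|_1$, then some $Y\in\partial\|S\|_1$ has $\lambda Y\in\partial\|L\|_*$. It follows that

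$$
r\le\lambda^2\|Y\|_F^2\le\lambda^2N,\qquad 1\ge\lambda\|Y\|\ge\lambda\sqrt{pq}/2.
$$

Thus PCP fails for every $\lambda>0$ once $rpq>4N$. For a square video of linear rank, one object covering $C\sqrt n$ pixels for $C\sqrt n$ frames is enough. Inserting such an object affects neither dispersal nor (3)–(5), so the guarantee for (1) is unchanged.

**Example 3 (A contrast bound is needed).** Suppose that one entry of $S$ exceeds $\sigma_r\sqrt N$ in modulus. Dropping the weakest mode of $L$ costs at most $\sigma_r\sqrt N$ in the objective, and frees one rank to fit that entry. Then $L$ is not a global minimum. Hence the order of the bound in (a2) is optimal for every nonempty foreground set. The qualitative need for such a bound was noted in [8].

**Example 4 (Dispersal cannot simply be dropped).** Let $m=n$, $r=0.05n$, and $\eta=0.001$. Divide the video into four equal blocks, and let $\Sigma^\circ$ cover the two off-diagonal ones. Conditions (3)–(5) hold by Example 1. However, the matrices

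$$
\begin{bmatrix}0&U_1RV_2^\top\\-U_2RV_1^\top&0\end{bmatrix},\qquad R\in\mathbb R^{r\times r},
$$

form an $r^2$-dimensional subspace of $T$. W.h.p., fewer than $r^2$ foreground entries are camouflaged, so some nonzero $H\in T$ vanishes on $\mathcal B$. One of $D(\pm H)$ is then nonpositive, and (6) fails.

## VII. Conclusions

We have determined when $\ell_1$ factorization separates moving objects from a randomly oriented background whose rank may grow linearly with the dimension. The answer depends only on how long a pixel is covered, how much of a frame is covered, and how much of the video is covered. The same three inequalities mark the transition for stationarity, for sharp local optimality, and, under the contrast bound, for global optimality.

Several questions remain open. We have not found the threshold for dense, non-dispersed foregrounds when $\beta_m\beta_n>0$, or for ranks with $\beta_m+\beta_n\ge1$. We do not know whether camouflage can be removed for all dispersed foregrounds, and we make no claim about stationary points outside $\mathcal R$. Extending the threshold to deterministic or nonnegative backgrounds would also be of interest.
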